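# Deterministic Self-Adaptive Stepsizes without Line Search Cannot Match Inertial Acceleration for Split Null Point Problems in Real Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much a self-adaptive stepsize can accelerate Byrne's algorithm for the split null point problem. We allow every deterministic rule that computes nonnegative stepsizes from the information collected at the iterates. The rule may be discontinuous and may know the linear operator and a solution. For each such rule, we construct a consistent system of linear inequalities on which the residual after $n$ steps is at least $cn^{-0.968}$ for all $n$. We also construct strongly convex split feasibility problems of condition number $\kappa$ that need at least order $\kappa^{0.516}$ steps, and a smooth convex function on which the objective error is at least $cn^{-1.702}$. Inertial methods attain the orders $n^{-1}$, $\kappa^{1/2}$ and $n^{-2}$, so every such rule is polynomially slower in the worst case. Randomized rules, line searches and viscosity terms are not covered.

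**Keywords:** split feasibility problem; null point problem; self-adaptive stepsize; gradient descent; lower bound; Hilbert space

**MSC:** 47H05; 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $L:H_1\to H_2$ be a bounded linear operator. Given maximal monotone operators $A$ on $H_1$ and $B$ on $H_2$, the Split Null Point Problem (SNPP) of Byrne et al. [1] asks for $x^*\in H_1$ with

$$0\in Ax^*\quad\text{and}\quad 0\in B(Lx^*). \tag{1}$$

Writing $J^A$ and $J^B$ for the resolvents, the basic algorithm for (1) is

$$x_{n+1}=J^A\big(x_n-\gamma_nL^*(I-J^B)Lx_n\big). \tag{2}$$

When $A$ and $B$ are the normal cones of closed convex sets $C$ and $Q$, Problem (1) is the Split Feasibility Problem (SFP) of Censor and Elfving [2], and (2) is the algorithm of Byrne [3]. For $C=H_1$ it reads

$$x_{n+1}=x_n-\gamma_nL^*r_n,\qquad r_n=(I-P_Q)Lx_n. \tag{3}$$

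This is gradient descent,

$$x_{n+1}=x_n-\gamma_n\nabla f(x_n), \tag{4}$$

applied to $f(x)=\frac12\operatorname{dist}(Lx,Q)^2$.

Byrne took a constant stepsize in $(0,2/\|L\|^2)$. López et al. [4] replaced it by a stepsize of Polyak type [5],

$$\gamma_n=\frac{\theta_n\|r_n\|^2}{\|L^*r_n\|^2},\qquad \theta_n\in(0,2). \tag{5}$$

Oyewole and Mewomo [6] used such a stepsize in a viscosity algorithm for the SNPP with finite families of operators and a Generalized Mixed Equilibrium Problem (GMEP). They give two reasons for this choice: it avoids computing $\|L\|$, and it performs better than Byrne's constant stepsize. Many other self-adaptive rules are in use, see [7,8]. The present paper concerns the second reason, and asks how large the improvement can be.

The natural benchmark is the inertial method of Nesterov [9]. A constant stepsize gives $\|r_n\|=O(n^{-1/2})$, and inertia gives $O(n^{-1})$. If $f$ is strongly convex with condition number $\kappa$, the number of steps needed to halve the error drops from $O(\kappa)$ to $O(\sqrt\kappa)$.

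When $Q$ is affine, inertia is unnecessary: Chebyshev stepsizes, which go back to Young [10], attain the same orders. For general smooth convex $f$, the silver stepsizes of Altschuler and Parrilo [11,12] give objective error $O(n^{-1.271})$ and complexity $O(\kappa^{0.787})$. Random stepsizes attain the asymptotic order $\sqrt\kappa$ on separable strongly convex functions [13].

Ma and Chen [14] proved that stepsizes fixed in advance cannot attain Nesterov's rate on all smooth convex functions. Their bound was sharpened in [15,16]. In these works the hard function depends on the whole schedule, so the results do not apply to a rule that reacts to the function. The distinction matters, since the recent preprints [17,18] report that adaptive and randomized stepsizes beat the silver rate.

This leads to the following two research questions.

(1) Is there a deterministic self-adaptive stepsize with which Algorithm (2) attains the inertial rates, at least for split feasibility problems?

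(2) Does such a stepsize exist if it may use the whole operator $L$, the whole history of the iteration and the distance to a solution?

We answer both questions in the negative for rules that choose nonnegative stepsizes and evaluate the problem only at the iterates. Theorem 1 treats the residual for linear inequalities. Theorem 2 treats strongly convex split feasibility problems. Theorem 3 gives a larger gap for smooth convex minimization. To the best of our knowledge, these are the first lower bounds that separate all such rules from inertial methods.

The proofs use a resisting oracle in the sense of Nemirovsky and Yudin [19]. Passing the error to a new coordinate at a long step is an idea from [14], and chains of one-sided Huber functions appear in [15]. Averaging logarithmic contraction factors over curvatures is familiar from the potential theory of the quadratic case, see [13]. The new point is to build the chains without knowledge of future stepsizes, while keeping an error bound that is a product of one factor per step.

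## 2. Preliminaries

Here we define the class of rules and prove two lemmas about real functions.

We write $u_+=\max\{u,0\}$ and denote by $e_0,e_1,\dots$ the standard basis of $\ell_2$. The Lambert function $W$ is defined by $W(z)e^{W(z)}=z$ for $z\ge0$. For a sequence $b$ with entries in $[0,\infty]$, put

$$Q_b=\{v\in\ell_2: v_k\le b_k\text{ for all }k\}.$$

This set is closed and convex, contains $0$, and satisfies $((I-P_{Q_b})v)_k=(v_k-b_k)_+$. An infinite entry of $b$ means that the corresponding inequality is absent.

**Definition 1.** A *stepsize rule* for (3) is a sequence of arbitrary maps

$$\gamma_n=\Gamma_n(L,x_0,r_0,\dots,r_n)\in[0,\infty).$$

A *stepsize rule* for (4) is a sequence of arbitrary maps

$$\gamma_n=\Gamma_n\big(x_0,f(x_0),\nabla f(x_0),\dots,f(x_n),\nabla f(x_n)\big)\in[0,\infty).$$

No continuity, boundedness or descent property is assumed. The data determine $x_0,\dots,x_n$, and $0$ is a solution of every problem constructed below. A rule may therefore use the iterates, the optimal value and the distance to that solution. The definition includes (5) with any deterministic $\theta_n$, the rules in [7,8], and all nonnegative schedules fixed in advance.

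The first lemma says that $n$ stepsizes cannot produce much contraction at every scale.

**Lemma 1.** *Let $V:[0,\infty)\to\mathbb R$ be continuous, with $|V(t)|\le K_0\log(1+t)$ for some $K_0$. Assume that $V\le0$ on $[0,t_*]$ and $V\ge0$ on $[t_*,\infty)$ for some $t_*>0$. Let $s\in(0,1)$ satisfy*

$$\int_0^\infty V(t)\,t^{-1-s}\,dt>0. \tag{6}$$

*Then there are $\rho\in(1,2]$ and $M>0$ with the following properties.*

(i) *For every integer $m\ge0$, the weights $w_i=\rho^{is}/\sum_{l=0}^m\rho^{ls}$ satisfy*

$$\sum_{i=0}^m w_iV(t\rho^{-i})\ge-M\rho^{-ms}\qquad\text{for all }t\ge0.$$

(ii) *For every $n\ge1$ and all $t_0,\dots,t_{n-1}\ge0$, there is an integer $i\ge0$ such that*

$$\rho^i\le2n^{1/s}\qquad\text{and}\qquad\sum_{j<n}V(t_j\rho^{-i})\ge-M.$$

**Proof.** Put $g(x)=V(e^x)e^{-sx}$. This function is continuous, decays exponentially at both ends, and has positive integral by (6). Hence $\Delta\sum_{i\in\mathbb Z}g(x-i\Delta)\to\int g$ uniformly in $x$ as $\Delta\downarrow0$. Fix $\Delta\in(0,\log2]$ such that

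$$\sum_{i\in\mathbb Z}g(x-i\Delta)\ge1\qquad\text{for all }x,$$

and set $\rho=e^\Delta$. By the exponential decay, there are $M'$ and $\bar x$ such that $\sum_{i\in\mathbb Z}|g(x-i\Delta)|\le M'$ for all $x$, and $\sum_{i<0}|g(x-i\Delta)|\le1$ for $x\ge\bar x$.

Let $x\ge\bar x$. Then $\sum_{i\ge0}g(x-i\Delta)\ge0$. The terms of this series are nonnegative up to some index and nonpositive afterwards, so all its partial sums are nonnegative. For $x<\bar x$, the partial sums are at least $-M'$. With $t=e^x$, both cases give

$$\sum_{i=0}^m\rho^{is}V(t\rho^{-i})=t^s\sum_{i=0}^mg(x-i\Delta)\ge-M'e^{s\bar x}=:-M.$$

Dividing by $\sum_{l=0}^m\rho^{ls}\ge\rho^{ms}$ proves (i). The case $t=0$ is trivial.

For (ii), let $m$ be the least integer with $\rho^{ms}\ge n$, so that $\rho^m\le2n^{1/s}$. Summing (i) over $j<n$ gives $\sum_iw_i\sum_{j<n}V(t_j\rho^{-i})\ge-M$. Hence some $i\le m$ has the required property. □

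We apply Lemma 1 to the functions

$$V_\varepsilon(t)=\log q(t)-5\varepsilon\min\{t,1\},\qquad q(t)=\max\{1-t,\ t/2\}, \tag{7}$$

and

$$U_R(t)=\log\max\{e^{-t},\ t^2/R^2\}. \tag{8}$$

Let $s_1$ be the root in $(0,1)$ of

$$\sum_{k=1}^\infty\frac{(2/3)^k}{k-s}=\frac1s. \tag{9}$$

The root is unique because the left side increases and the right side decreases. Define

$$p_1=1/s_1,\qquad p_2=1+W(\sqrt2). \tag{10}$$

Example 1 below shows that $p_1<1.936$ and $p_2<1.702$.

**Lemma 2.**

(i) *If $0<s<s_1$, then $V_\varepsilon$ satisfies the hypotheses of Lemma 1 for all sufficiently small $\varepsilon>0$.*

(ii) *If $R>0$ and $1/s>1+W(R/2)$, then $U_R$ satisfies the hypotheses of Lemma 1.*

**Proof.** The growth and sign conditions follow directly from (7) and (8), so only (6) needs checking. Integration by parts gives

$$s\int_0^\infty\frac{\log q(t)}{t^{1+s}}\,dt=-\int_0^{2/3}\frac{t^{-s}}{1-t}\,dt+\int_{2/3}^\infty t^{-1-s}\,dt=\Big(\frac32\Big)^s\Big(\frac1s-\sum_{k=1}^\infty\frac{(2/3)^k}{k-s}\Big).$$

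This is positive for $s<s_1$. Since $\int_0^\infty\min\{t,1\}t^{-1-s}dt$ is finite, (i) follows.

The two expressions in (8) agree at $h_0=2W(R/2)$. Thus

$$s\int_0^\infty\frac{U_R(t)}{t^{1+s}}\,dt=-\frac{h_0^{1-s}}{1-s}+\frac{2h_0^{-s}}s,$$

which is positive exactly when $1/s>1+h_0/2$. This proves (ii). □

## 3. Main Result

We begin with one chain of inequalities $y_k-y_{k+1}\le b_k$, $k\ge0$, where $b_0=0$. Given $a>0$, $\eta\ge0$ and steps $t_j\ge0$, let $y^0=ae_0$ and

$$y_k^{j+1}=(1-\eta t_j)y_k^j-\frac{t_j}2\Big((u_k^j)_+-(u_{k-1}^j)_+\Big),\qquad u_k^j=y_k^j-y_{k+1}^j-b_k, \tag{11}$$

with $u_{-1}^j=0$.

Initially $b_k=\infty$ for all $k\ge1$. After $t_j$ has been announced, we may replace an infinite $b_k$ by a finite nonnegative number, provided that $u_k^i\le0$ for all $i\le j$ with the new value. We call such a change *admissible*. It alters none of the positive parts $(u_k^i)_+$ with $i\le j$, and hence none of $y^0,\dots,y^{j+1}$.

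**Lemma 3.** *For each $\varepsilon\in(0,1/10]$ there is $\eta_0\in(0,1)$ with the following property. For every $\eta\in[0,\eta_0]$ there is a strategy of admissible changes such that, whatever steps $t_j\ge0$ are announced, for every $n\ge0$ there is $k\le n$ with*

$$u_k^n\ge\frac a4\exp\Big(\sum_{j<n}V_\varepsilon(t_j)\Big). \tag{12}$$

**Proof.** Put

$$T=\varepsilon^{-1}\log32,\qquad K=2e^{4(T+2)},\qquad\eta_0=\frac{\varepsilon}{33K^2}.$$

We omit the time index, and a prime denotes the value after a step $t$.

The run is divided into stages $k=0,1,\dots$, one of which may last forever. Let $a_k$ be the value of $u_k$ at the beginning of stage $k$. We maintain the following condition at that moment:

(S) $a_k>0$, $\ b_k\le32Ka_k$, $\ 0\le y_{k+1}\le a_k$, $\ b_l=\infty$ for $l>k$, and $y_{k+1}$ has never decreased.

Since $b_l=\infty$ for $l>k$, the coordinates $y_l$ with $l\ge k+2$ have been zero at all times so far. Condition (S) holds at time $0$ with $k=0$ and $a_0=a$.

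Suppose that $u_k\ge a_k/K$ at some time in stage $k$. Then $\eta(u_k+b_k)\le\varepsilon u_k$, and (11) gives

$$u_k'=(1-t)u_k+\frac t2\big((u_{k-1})_++(u_{k+1})_+\big)-\eta t(u_k+b_k)\ge\big(1-(1+\varepsilon)t\big)u_k. \tag{13}$$

If also $u_{k+1}\le0$ and $0\le y_{k+1}\le Ku_k$, then

$$(1-\varepsilon)\frac t2u_k\le y_{k+1}'-y_{k+1}\le\frac t2u_k. \tag{14}$$

Let $\sigma$ be the sum of the steps already made in stage $k$. We make no change as long as $\sigma<T$ and the announced step satisfies $t<2/3$. Call these the *waiting steps*. For a waiting step,

$$1-(1+\varepsilon)t\ge(1-t)(1-3\varepsilon t)\ge q(t)e^{-4\varepsilon t}\ge e^{-3t}.$$

Induction using (13) and (14) gives

$$u_k\ge a_ke^{-3\sigma},\qquad 1\le1+\frac{y_{k+1}}{u_k}\le2e^{4\sigma}.$$

Since $\sigma<T+1$, these bounds preserve the hypotheses of (13) and (14). In particular, $y_{k+1}$ does not decrease. After any number of waiting steps we have

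$$u_k\ge a_k\prod q(t_j)e^{-4\varepsilon t_j}, \tag{15}$$

where the product runs over those steps.

When the first step that is not a waiting step is announced, let $v$ be the current value of $u_k$, and set $b_{k+1}$ equal to the current value of $y_{k+1}$. This change is admissible, because $y_{k+1}$ has never decreased and $y_{k+2}$ has always been zero. At this moment $u_{k+1}=0$ and $b_{k+1}\le Kv$. There are two cases.

**Case 1:** The announced step satisfies $t\ge2/3$. We end the stage with this step. Then $y_{k+2}'=0$, and (14) gives

$$a_{k+1}=u_{k+1}'\ge(1-\varepsilon)\frac t2v\ge e^{V_\varepsilon(t)}v. \tag{16}$$

In particular $a_{k+1}\ge3v/10$, so (S) holds for $k+1$.

**Case 2:** The announced step satisfies $t<2/3$. Then the waiting steps have sum at least $T$. We continue the stage until the first time at which $u_{k+1}\ge v/32$. Let $\xi$ be the sum of the steps made since $b_{k+1}$ was set. We claim that, up to and including the end of the stage,

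$$u_{k+1}\ge\frac{\xi v}{16},\qquad0\le y_{k+2}\le\frac{\xi v}{64}. \tag{17}$$

This is clear at the moment of the change. Suppose that (17) holds and the stage has not ended. Then $u_{k+1}<v/32$, so $\xi<1/2$. Since $v/4\ge a_k/K$, repeated use of (13) gives

$$u_k\ge\big(1-(1+\varepsilon)\xi\big)v\ge v/4. \tag{18}$$

For a next step $t$ of any size, it follows that

$$u_{k+1}'-u_{k+1}=t\Big(\frac{u_k}2-u_{k+1}-\eta(u_{k+1}+b_{k+1})\Big)\ge t\Big(\frac v8-\frac v{32}-\frac v{32}\Big)=\frac{tv}{16}.$$

Moreover $y_{k+2}\le u_{k+1}/4$ by (17), so

$$y_{k+2}'-y_{k+2}=t\Big(\frac{u_{k+1}}2-\eta y_{k+2}\Big)\in\Big[0,\frac{tv}{64}\Big].$$

This proves (17) and shows that $y_{k+2}$ does not decrease.

If the stage ends, then $a_{k+1}\ge\frac v{32}\max\{1,2\xi\}$, and (S) holds for $k+1$. All steps made since the change, except possibly the last, are smaller than $1/2$ and so have $q\le1$. The last has $q\le\max\{1,\xi/2\}$. Therefore

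$$a_{k+1}\ge\frac v{32}\prod q(t_j), \tag{19}$$

where the product runs over the steps made since the change. The factor $1/32=e^{-\varepsilon T}$ is absorbed by replacing $4\varepsilon$ with $5\varepsilon$ in (15).

In both cases, $a_{k+1}\ge a_k\exp(\sum V_\varepsilon(t_j))$, with the sum taken over stage $k$. At every earlier time in the stage, (15) and (18) give $u_k\ge\frac14a_k\exp(\sum V_\varepsilon(t_j))$, with the sum taken over the steps of the stage made so far. Multiplying these inequalities proves (12). Each stage contains at least one step, so $k\le n$. □

**Theorem 1.** *Let $p>p_1$. There are a constant $c>0$, a linear operator $L:\ell_2\to\ell_2$ with $\|L\|\le1$, and a point $x_0$ with $\|x_0\|\le1$, all depending only on $p$, with the following property. For every stepsize rule in the sense of Definition 1, there is $b\ge0$ such that Algorithm (3) with $Q=Q_b$ satisfies*

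$$\operatorname{dist}(Lx_n,Q_b)\ge c\,n^{-p/2}\qquad\text{for all }n\ge1. \tag{20}$$

*The problem has the solution $0$. One may take $p/2=0.968$.*

**Proof.** Choose $s\in(1/p,s_1)$, and choose $\varepsilon\le1/10$ as in Lemma 2 (i). Let $\rho$ and $M$ be given by Lemma 1 for $V_\varepsilon$. Index the coordinates of $\ell_2$ by pairs $(i,k)$ of nonnegative integers, and define

$$\lambda_i=\frac{\rho^{-i}}8,\qquad(Lx)_{i,k}=\sqrt{\lambda_i}\,(x_{i,k}-x_{i,k+1}),\qquad x_0=\sum_{i\ge0}\frac{e_{i,0}}{i+2}.$$

Then $\|L\|^2\le1/2$ and $\|x_0\|<1$. Write the entries of $b$ as $\sqrt{\lambda_i}\,b_{i,k}$. In the $i$th block, Algorithm (3) is the recursion (11) with

$$\eta=0,\qquad a=\frac1{i+2},\qquad t_j=2\lambda_i\gamma_j=\frac{\gamma_j}4\rho^{-i}.$$

The entries of the residual in this block are $\sqrt{\lambda_i}\,(u_k)_+$.

We construct $b$ while running the rule. At time $j$ we compute $r_j$ from the current thresholds and obtain $\gamma_j$ from the rule. We then apply the strategy of Lemma 3 in each block. Each threshold changes at most once, so the process defines a final sequence $b\ge0$.

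By admissibility, changes made at time $j$ or later do not alter the residual at $x_j$. By induction on $j$, the constructed run is therefore exactly the run of the rule on the fixed problem with $Q=Q_b$.

Fix $n\ge1$. By Lemma 1 (ii) and (12), there is $i$ with $\rho^i\le2n^{1/s}$ such that

$$\|r_n\|\ge\frac{\sqrt{\lambda_i}\,e^{-M}}{4(i+2)}\ge\frac{c'\,n^{-1/(2s)}}{\log(n+1)}.$$

Here $c'>0$ depends only on $p$. Since $1/s<p$, this proves (20). □

The gap remains when the solution is unique and the objective is strongly convex.

**Theorem 2.** *Let $0<s<s_1$. There are $\kappa_0,M_1>0$, depending only on $s$, such that for every $\kappa\ge\kappa_0$ there are a linear operator $L:\ell_2\to\ell_2\oplus\ell_2$ with $\|L\|\le1$ and a unit vector $x_0$ with the following property. For every stepsize rule in the sense of Definition 1, there is $b\ge0$ such that, with $Q=Q_b\times\{0\}$:*

(i) *the function $\frac12\operatorname{dist}(L\,\cdot,Q)^2$ is $\kappa^{-1}$-strongly convex, has a $1$-Lipschitz gradient, and vanishes only at $0$;*

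(ii) *Algorithm (3) satisfies*

$$\|x_n\|\ge\frac16\exp\big(-M_1n\kappa^{-s}\big)\qquad\text{for all }n\ge0. \tag{21}$$

*Thus $\|x_n\|\le\delta$ requires $n\ge M_1^{-1}\kappa^s\log\frac1{6\delta}$. One may take $s=0.516$.*

**Proof.** Choose $\varepsilon,\rho,M$ and $\lambda_i$ for this $s$ as in the preceding proof. Take $\eta_0$ from Lemma 3 and put $\kappa_0=4/\eta_0$. Let $m\ge0$ be the largest integer with $4\rho^m\le\eta_0\kappa$. Then $\rho^m>\eta_0\kappa/8$.

We use only the blocks $i=0,\dots,m$. With the weights $w_i$ of Lemma 1 (i), define

$$Lx=\Big(\big(\sqrt{\lambda_i}\,(x_{i,k}-x_{i,k+1})\big)_{i,k},\ \kappa^{-1/2}x\Big),\qquad x_0=\sum_{i=0}^m\sqrt{w_i}\,e_{i,0}.$$

Then $\|L\|^2\le\frac12+\frac1\kappa\le1$. Writing the entries of $b$ as before, we have

$$\frac12\operatorname{dist}(Lx,Q)^2=\frac12\sum_{i,k}\lambda_i(x_{i,k}-x_{i,k+1}-b_{i,k})_+^2+\frac{\|x\|^2}{2\kappa},$$

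which gives (i).

In block $i$, Algorithm (3) is (11) with $a=\sqrt{w_i}$, $t_j=\frac14\gamma_j\rho^{-i}$ and $\eta=4\rho^i/\kappa\le\eta_0$. Construct $b$ as in Theorem 1. Since $u_k\le y_k-y_{k+1}\le\sqrt2\|y\|$, inequality (12) gives

$$\|x_n\|^2\ge\frac1{32}\sum_{i=0}^mw_i\exp\Big(2\sum_{j<n}V_\varepsilon\big(\tfrac14\gamma_j\rho^{-i}\big)\Big).$$

By Jensen's inequality and Lemma 1 (i), the right side is at least $\frac1{32}\exp(-2Mn\rho^{-ms})$. This proves (21) with $M_1=M(8/\eta_0)^s$. □

We now turn to general smooth convex functions. If $f$ is convex with a $1$-Lipschitz gradient, then $I-\nabla f$ is the resolvent of a subdifferential $B$, see [20]. So (4) is again a case of (2), with $A=0$ and $L=I$.

For this larger class, we replace the quadratic links of the chain by links that are affine on most of their range. The best slope for such a link depends on how long the rule waits before its next long step, and this is unknown when the link is created. We therefore use all slopes at once, in a direct integral.

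Fix $\varepsilon>0$ and put

$$Z=2+2\varepsilon+\varepsilon^2,\qquad R=2\sqrt Z.$$

Let $\Omega=(0,\infty)^{\mathbb N}$ carry the probability measure under which the coordinates $\beta_0,\beta_1,\dots$ are independent with density $(\beta+\varepsilon)^2e^{-\beta}/Z$. We write $\mathbb E$ for integration over $\Omega$, and $\mathcal H=L^2(\Omega;\ell_2)$. The measure serves only to define this separable Hilbert space; the problem and the algorithm are deterministic. For $\sigma\ge0$,

$$\mathbb E\frac{\mathbf 1_{\{\beta_k\ge\sigma\}}}{(\beta_k+\varepsilon)^2}=\mathbb E\frac{(\beta_k-\sigma)_+}{(\beta_k+\varepsilon)^2}=\frac{e^{-\sigma}}Z. \tag{22}$$

For $\delta\ge0$, let $\varphi_\delta(u)=\int_0^u\min\{z_+/4,\delta\}\,dz$. Given measurable functions $\delta_k,b_k:\Omega\to[0,\infty)$, define

$$G(y)=\mathbb E\sum_{k\ge0}\varphi_{\delta_k}(y_k-y_{k+1}-b_k),\qquad y\in\mathcal H. \tag{23}$$

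Each $\varphi_\delta$ is convex, vanishes on $(-\infty,0]$, and has a $\frac14$-Lipschitz derivative. The difference operator on $\ell_2$ has norm at most $2$. Hence $G$ is convex, has a $1$-Lipschitz gradient, and satisfies $0\le G(y)\le\frac12\|y\|^2$.

Consider $y^{j+1}=y^j-\gamma_j\nabla G(y^j)$, starting from the constant function $y^0=ae_0$. Initially only the term $k=0$ of (23) is present. After $\gamma_j$ has been announced, adding a term is *admissible* if its value and gradient vanish at $y^0,\dots,y^j$. Terms that are never added have $\delta_k=0$.

**Lemma 4.** *Let $a>0$ and $\tau\ge2/\varepsilon$. There are an initial term and a strategy of admissible additions such that, whatever steps $\gamma_j\ge0$ are announced,*

$$G(y^n)\ge\frac{2a^2}{R^2\tau}\exp\Big(\sum_{j<n}U_R(\gamma_j/\tau)\Big)\qquad\text{for all }n\ge0. \tag{24}$$

**Proof.** Call step $j$ *long* if $\gamma_j/\tau\ge2W(R/2)$. Then $e^{U_R(\gamma_j/\tau)}$ equals $\gamma_j^2/(R\tau)^2$ for a long step and $e^{-\gamma_j/\tau}$ otherwise.

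Let $j_1<j_2<\cdots$ be the long steps. Put $j_0=-1$, and put $j_{k+1}=\infty$ if there is no further long step. For $j_k<j\le j_{k+1}$, define

$$S_k(j)=\sum_{j_k<i<j}\gamma_i.$$

Start with $D_0=a$ and $b_0=0$. The $k$th term has slope

$$\delta_k=\frac{D_k}{2\tau(\beta_k+\varepsilon)}. \tag{25}$$

When step $j_{k+1}$ is announced, add term $k+1$ with

$$b_{k+1}=\delta_kS_k(j_{k+1}),\qquad D_{k+1}=\delta_k\gamma_{j_{k+1}}. \tag{26}$$

These definitions use only steps already announced. As a function on $\Omega$, $D_k$ depends only on $\beta_0,\dots,\beta_{k-1}$.

Write $u_k=y_k-y_{k+1}-b_k$ and $g_k=\varphi_{\delta_k}'(u_k)\in[0,\delta_k]$, with $g_{-1}=0$. At each point of $\Omega$, the iteration reads

$$y_k^{j+1}=y_k^j-\gamma_j(g_k^j-g_{k-1}^j). \tag{27}$$

We first check admissibility by induction. Suppose that $g_k^j=0$ for $j\le j_k$. Before term $k+1$ is added, $y_{k+2}$ is zero, and $y_{k+1}^j=0$ for $j\le j_k+1$. For $j_k<j\le j_{k+1}$, (27) gives

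$$0\le y_{k+1}^j\le\delta_kS_k(j)\le b_{k+1}.$$

Hence $u_{k+1}^j\le0$ for all $j\le j_{k+1}$, and the addition is admissible.

Next define

$$E_k=\{\tau\beta_l\ge S_l(j_{l+1})\text{ for all }l<k\}\subset\Omega.$$

We claim that $u_k^{j_k+1}=D_k$ on $E_k$. This is clear for $k=0$. Assume it for $k$. By (27), $u_k^{j+1}\ge u_k^j-2\gamma_j\delta_k$. Using (25) and $\tau\varepsilon\ge2$, we obtain on $E_k$

$$u_k^j\ge D_k-2\delta_kS_k(j)\ge4\delta_k+2\delta_k\big(\tau\beta_k-S_k(j)\big),\qquad j_k<j\le j_{k+1}. \tag{28}$$

On $E_{k+1}$, the right side is at least $4\delta_k$, so $g_k^j=\delta_k$ at all these times. At time $j_{k+1}+1$ we therefore have $y_{k+1}=b_{k+1}+D_{k+1}$ and $y_{k+2}=0$. This proves the claim for $k+1$.

Put $N_k=\mathbb E[D_k^2\mathbf 1_{E_k}]$, so that $N_0=a^2$. Independence, (22), (25) and (26) give

$$N_{k+1}=N_k\,e^{-S_k(j_{k+1})/\tau}\,\frac{\gamma_{j_{k+1}}^2}{R^2\tau^2}. \tag{29}$$

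Finally, choose $k$ with $j_k<n\le j_{k+1}$. Since $\varphi_\delta(u)\ge\delta(u-4\delta)_+$, (28) and (22) give

$$G(y^n)\ge\mathbb E\Big[\mathbf 1_{E_k}\,2\delta_k^2\big(\tau\beta_k-S_k(n)\big)_+\Big]=\frac{2N_k}{R^2\tau}\,e^{-S_k(n)/\tau}.$$

Combining this with (29) proves (24). □

**Theorem 3.** *Let $p>p_2=1+W(\sqrt2)$. There are $c>0$ and $x_0\in\ell_2$ with $\|x_0\|\le1$, depending only on $p$, with the following property. For every stepsize rule in the sense of Definition 1, there is a convex function $f:\ell_2\to\mathbb R$ with a $1$-Lipschitz gradient and $\min f=f(0)=0$ such that Algorithm (4) satisfies*

$$f(x_n)\ge c\,n^{-p}\qquad\text{for all }n\ge1. \tag{30}$$

*One may take $p=1.702$.*

**Proof.** Choose $s$ with $p_2<1/s<p$. As $\varepsilon\downarrow0$, we have $R/2\to\sqrt2$. We can therefore fix $\varepsilon>0$ with $1/s>1+W(R/2)$. By Lemma 2 (ii), Lemma 1 applies to $U_R$ and gives $\rho$ and $M$.

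Identify $\ell_2$ with the Hilbert sum of copies $\mathcal H_i$ of $\mathcal H$, $i\ge0$. In $\mathcal H_i$, use Lemma 4 with

$$a=\frac1{i+2},\qquad\tau=\tau_i=\frac{2\rho^i}\varepsilon.$$

This defines $x_0$, and $\|x_0\|<1$.

At time $j$, give the rule the value and gradient at $x_j$ of the sum of the current block functions. After it returns $\gamma_j$, make the additions prescribed by Lemma 4. Let $f$ be the sum of the final block functions. It is convex, has a $1$-Lipschitz gradient, and satisfies $0\le f(x)\le\frac12\|x\|^2$. By admissibility, every answer given to the rule is the true value and gradient of $f$. So the constructed run is the run of the rule on $f$.

Fix $n\ge1$ and apply Lemma 1 (ii) with $t_j=\varepsilon\gamma_j/2$. For the resulting $i$, inequality (24) gives

$$f(x_n)\ge\frac{2e^{-M}}{R^2\tau_i(i+2)^2}\ge\frac{c'\,n^{-1/s}}{\log^2(n+1)}.$$

Since $1/s<p$, this proves (30). □

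We record two consequences. The first concerns the problem studied in [6].

**Corollary 1.** *Consider the SNPP for finite families $A_i,B_i$ together with a GMEP, and the iteration (21) of [6] with viscosity parameters $\alpha_n=0$. Let its stepsize be replaced by any rule in the sense of Definition 1. Then, for $p>p_1$ and $0<s<s_1$, the lower bounds (20) and (21) of the present paper hold on consistent instances of that problem.*

**Proof.** Take $C=H_1$, let the three functions defining the GMEP be zero, and let $A_i=0$. Let every $B_i$ be the normal cone of the set $Q$ from Theorem 1 or Theorem 2. The equilibrium resolvent and the resolvents of the $A_i$ are the identity. The product of the resolvents of the $B_i$ is $P_Q$. The iteration is therefore (3). □

The second shows that infinite dimension is not needed for a fixed number of steps.

**Corollary 2.** *Let $p>p_2$, let $c$ be as in Theorem 3, and let $n\ge1$ and $d\ge n+1$. For every stepsize rule for (4) on $\mathbb R^d$, there are a starting point in the unit ball and a convex function with a $1$-Lipschitz gradient, minimized at $0$, for which the objective error after $n$ steps is at least $cn^{-p}$.*

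**Proof.** The given rule induces a rule on $\ell_2$ as follows. As the vectors $x_0,\nabla f(x_0),\dots,\nabla f(x_{n-1})$ appear, use the Gram–Schmidt process to build a linear isometry $S$ from their span into $\mathbb R^d$. Pass $Sx_0$, $f(x_j)$ and $S\nabla f(x_j)$ to the given rule and use its stepsizes for $j<n$. Put $\gamma_j=0$ for $j\ge n$.

Let $f$ be the function supplied by Theorem 3 for this induced rule. Then $f\circ S^*$ is convex, has a $1$-Lipschitz gradient, and is minimized at $0$. Its value at $Sx_j$ is $f(x_j)$ for $j\le n$, and its gradient there is $S\nabla f(x_j)$ for $j<n$. The given rule, started at $Sx_0$, therefore reaches $Sx_n$, and (30) applies. □

## 4. Numerical Example

We evaluate the exponents and illustrate the construction. The calculations can be checked by hand.

**Example 1.** At $s=1/2$, the series in (9) equals

$$\sum_{k=1}^\infty\frac{(2/3)^k}{k-1/2}=\sqrt{2/3}\,\log(5+2\sqrt6)<1.872.$$

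For $s\in[1/2,1)$ and $k\ge1$, we have $\frac{k-1/2}{k-s}\le\frac1{2(1-s)}$. The left side of (9) is therefore smaller than $0.936/(1-s)$, and this quantity equals $1/s$ at $s=1/1.936$. Hence

$$p_1<1.936,\qquad s_1>0.516.$$

Also $0.702\,e^{0.702}>1.416>\sqrt2$, so $p_2<1.702$.

The table compares the orders. Its third row contains the lower bounds proved here, and the other rows contain known upper bounds.

| Method | SFP residual | Smooth convex objective error | Steps to reduce the error tenfold |
|---|---|---|---|
| Constant stepsize | $n^{-1/2}$ | $n^{-1}$ | $\kappa$ |
| Silver stepsizes [11,12] | $n^{-0.635}$ | $n^{-1.271}$ | $\kappa^{0.787}$ |
| Lower bound for every rule in Definition 1 | $n^{-0.968}$ | $n^{-1.702}$ | $\kappa^{0.516}$ |
| Inertial method [9] | $n^{-1}$ | $n^{-2}$ | $\kappa^{1/2}$ |

**Example 2.** Take one chain, with $(Ly)_k=(y_k-y_{k+1})/2$ and $y^0=e_0$, and use (5) with $\theta_n=1$. The first residual is $e_0/2$, so $\gamma_0=2$ and $t_0=1$. The next iterate is $y^1=(\frac12,\frac12,0,\dots)$.

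This point would solve the problem if the remaining inequalities were absent. The first residual is, however, equally consistent with $b_1=0$, and Lemma 3 makes that choice. Thus $u_1^1=\frac12$.

The rule again returns $\gamma_1=2$. The strategy sets $b_2=0$, which gives $y^2=(\frac12,\frac14,\frac14,0,\dots)$ and $u_2^2=\frac14$. A step with $t=1$ removes the whole error of a single linear equation, but here it passes half of the error to the next inequality. This is the difference between $|1-t|$ and $q(t)$ that moves the exponent away from the Chebyshev value.

## 5. Conclusions

We proved that no deterministic rule for nonnegative stepsizes, based on information at the iterates, gives Byrne's algorithm the worst-case rates of inertial methods. The loss is polynomial. It occurs already for linear inequalities with a known operator, and it persists under strong convexity. For smooth convex minimization, no such rule has a worst-case exponent larger than $1+W(\sqrt2)$.

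We do not claim that the exponents are sharp. The hard problem depends on the rule, and the proofs do not cover randomized rules, negative stepsizes, line searches that evaluate the problem at additional points, or iterations with a viscosity term.

## References

1. Byrne, C.; Censor, Y.; Gibali, A.; Reich, S. The split common null point problem. *J. Nonlinear Convex Anal.* **2012**, *13*, 759–775.
2. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
3. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
4. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
5. Polyak, B.T. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* **1969**, *9*, 14–29.
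6. Oyewole, O.K.; Mewomo, O.T. A strong convergence theorem for split null point problem and generalized mixed equilibrium problem in real Hilbert spaces. *Axioms* **2021**, *10*, 16.
7. Barzilai, J.; Borwein, J.M. Two-point step size gradient methods. *IMA J. Numer. Anal.* **1988**, *8*, 141–148.
8. Malitsky, Y.; Mishchenko, K. Adaptive gradient descent without descent. In *Proceedings of the 37th International Conference on Machine Learning*, 2020.
9. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, MA, USA, 2004.
10. Young, D. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. Phys.* **1953**, *32*, 243–255.
11. Altschuler, J.M.; Parrilo, P.A. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM* **2025**, *72*.
12. Altschuler, J.M.; Parrilo, P.A. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.* **2025**, *213*.
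13. Altschuler, J.M.; Parrilo, P.A. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.
14. Ma, J.; Chen, Y. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
15. Jung, M.; Cho, H.; Yun, C. Stronger lower bounds for (non-)anytime acceleration of gradient descent. Preprint, 2026 (cited from memory, for attribution only).
16. Ye, Y.; Liu, K. Silver rate is (almost) optimal for gradient descent. Preprint, 2026 (cited from memory, for attribution only).
17. Adaptive gradient descent breaks the silver rate. Preprint, arXiv:2612.38130.
18. On randomization in smooth convex optimization and beating the silver exponent. Preprint, arXiv:2612.42935.
19. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
20. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
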